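# Q-learning with UCB Exploration Needs the Sixth Power of the Horizon in Infinite-Horizon MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang, Chen and Wang [1] showed that Q-learning with a UCB bonus has sample complexity of exploration $\tilde O\big(\frac{SA}{\epsilon^2(1-\gamma)^7}\big)$ in discounted MDPs. We determine how far this guarantee can be improved. We construct an MDP on which their algorithm takes $\tilde\Omega\big(\frac{SA}{\epsilon^2(1-\gamma)^6}\big)$ steps that are not $\epsilon$-optimal, and we prove a matching upper bound. We also show that the worst-case rate of Delayed Q-learning, the baseline in [1], is $\tilde\Theta\big(\frac{SA}{\epsilon^3(1-\gamma)^6}\big)$. The two algorithms therefore have the same dependence on the horizon. Up to logarithms, their worst cases differ by exactly a factor of $1/\epsilon$.

## 1 Introduction

An agent in an unknown Markov Decision Process (MDP) must sometimes act badly in order to learn. When there is no simulator and no reset, a standard measure of this cost is the *sample complexity of exploration* [4]. It counts the steps of one infinite trajectory at which the agent is not $\epsilon$-optimal. Throughout, $h=1/(1-\gamma)$ denotes the effective horizon.

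With a simulator, the role of $h$ is well understood. Plain Q-learning needs $\tilde\Theta(SAh^4/\epsilon^2)$ samples to estimate $Q^*$ [8]. More elaborate model-free methods find an $\epsilon$-optimal policy with the optimal $\tilde O(SAh^3/\epsilon^2)$ samples [9].

Without a simulator, every algorithm has worst-case sample complexity $\Omega(SAh^3/\epsilon^2)$ [5]. The first model-free guarantee was $\tilde O(SAh^8/\epsilon^4)$, for Delayed Q-learning [3]. Dong et al. [1] adapted the algorithm of Jin et al. [2] and obtained $\tilde O(SAh^7/\epsilon^2)$. They also showed that Delayed Q-learning can make on the order of $\epsilon^{-3}$ mistakes. Later work obtained better guarantees by designing other algorithms [7, 11]. To our knowledge, the true rates of the two basic algorithms have remained unknown.

For UCB Q-learning, the natural guess is $h^5$. The bonus drops below $\epsilon/h$ after about $h^5/\epsilon^2$ visits to a pair, and a close relative of the algorithm has regret $\tilde O(\sqrt{SAh^5T})$ [10]. We show that this guess is false and that the exponent is 6. The table lists our results without logarithmic factors.

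| Algorithm | Previous lower bounds | Previous upper bound | This paper (tight) |
|---|---|---|---|
| UCB Q-learning | $SAh^3/\epsilon^2$ [5] | $SAh^7/\epsilon^2$ [1] | $SAh^6/\epsilon^2$ |
| Delayed Q-learning | $SAh^3/\epsilon^2$ [5] and $1/\epsilon^3$ [1] | $SAh^8/\epsilon^4$ [3] | $SAh^6/\epsilon^3$ |

Our main contribution is the lower bound in the first row, which holds once $S$ is at least about $h^2$. The hard MDP first trains a long path of states on a slightly wrong value, until their learning rates are tiny. It then reveals the correct value to one short block of the path at a time. Each block reacts so slowly that the agent circles inside it, losing a little reward on every lap.

Section 2 fixes notation, and Section 3 treats UCB Q-learning. Section 4 compares with earlier work and states the result for Delayed Q-learning. Section 5 concludes, and the appendices contain the remaining proofs.

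## 2 Preliminary

An MDP has $S$ states, $A\ge2$ actions, a transition kernel $P$, deterministic rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma\in(1/2,1)$. We write $Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s')$ and $x_+=\max\{x,0\}$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. We assume $0<\epsilon\le h$ and $0<\delta\le1/4$.

The algorithms we study act greedily. Ties are broken by an arbitrary deterministic function of the history, which may also depend on the MDP. Let $\mathbb E_t$ denote expectation given the history up to the arrival at $s_t$. As in [1, 3], the value of the algorithm's non-stationary policy from step $t$ on is
$$V^{\pi_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^jr(s_{t+j},a_{t+j}).$$

**Definition 1.** Step $t$ is a *mistake* if $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon$. The *sample complexity of exploration* is the total number of mistakes.

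A *play* of $(s,a)$ is a step with $(s_t,a_t)=(s,a)$. When the pair is clear, $t_k$ is the time of its $k$-th play. A subscript $t$ on a table refers to its contents just before step $t$.

## 3 Main Results

### 3.1 Algorithm

**Algorithm 1** (Infinite Q-learning with UCB [1]). Initialize $Q=\hat Q\equiv h$, and write $\hat V(s)=\max_a\hat Q(s,a)$. At step $t$, take $a_t\in\arg\max_a\hat Q(s_t,a)$. If this is the $k$-th play of $(s_t,a_t)$, set
$$Q(s_t,a_t)\leftarrow(1-\alpha_k)Q(s_t,a_t)+\alpha_k\big[r(s_t,a_t)+b_k+\gamma\hat V(s_{t+1})\big],$$
$$\hat Q(s_t,a_t)\leftarrow\min\{\hat Q(s_t,a_t),Q(s_t,a_t)\}.$$
Here
$$\alpha_k=\frac{H+1}{H+k},\qquad b_k=4\sqrt2\,h\sqrt{\frac{H\iota(k)}k},\qquad \iota(k)=\ln\frac{SA(k+1)(k+2)}\delta .$$

The value of $H$ chosen in [1] satisfies $2h\le H=O(h\ln(h^2/\epsilon))$. We allow any $H\ge2h$.

Let $\alpha_k^i=\alpha_i\prod_{j=i+1}^k(1-\alpha_j)$ and $\beta_k=\sum_{i=1}^k\alpha_k^ib_i$. After $k\ge1$ plays of $(s,a)$,
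$$Q(s,a)=r(s,a)+\beta_k+\gamma\sum_{i=1}^k\alpha_k^i\hat V_{t_i}(s_{t_i+1}).\tag{1}$$

**Fact 1** ([2, Lemma 4.1]; [1, Lemma 3]). For all positive integers $k$ and $j$,
$$\sum_{i=1}^k\alpha_k^i=1,\qquad\sum_{i=1}^k(\alpha_k^i)^2\le\frac{2H}k,\qquad\sum_{l\ge j}\alpha_l^j=1+\frac1H,\qquad b_k\le\beta_k\le2b_k.$$

The sequence $b_k$ decreases strictly to 0. So does $\beta_k$, because $\beta_k=(1-\alpha_k)\beta_{k-1}+\alpha_kb_k$ and $\beta_{k-1}\ge b_{k-1}>b_k$.

### 3.2 Sample Complexity of Exploration

**Theorem 1 (lower bound).** Let $h\ge10^6$, $H\ge2h$, $S\ge100hH$ and $\epsilon\le h/(500\log_2h)$. There is an MDP with $S$ states and $A$ actions on which, for every tie-breaking rule, with probability at least $1-\delta$, the number of mistakes of Algorithm 1 is
$$\Omega\left(\frac{SAh^6\ln(SA/\delta)}{\epsilon^2\ln^2h}\right).$$

**Theorem 2 (upper bound).** Let $H\ge2h$. On every MDP, with probability at least $1-\delta$, the number of mistakes of Algorithm 1 is
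$$O\left(\frac{SA(h^6+h^4H)}{\epsilon^2}\ln\frac{SAHh}{\delta\epsilon}\right).$$
For the choice of $H$ in [1], this is $\tilde O(SAh^6/\epsilon^2)$.

All implied constants are absolute. Before the proofs, we explain where the sixth power comes from.

A pair that has been played $N$ times needs about $N/H$ further plays to register a change in the value of its successor. We want each of those plays to be a mistake. There are three obstacles.

First, $N$ must become far larger than $h^5/\epsilon^2$ while the pair is still overestimated. Only a small overestimate, of order $\epsilon/h$, can last long enough, and it must be sustained by bonuses collected downstream. We let about $h$ states on a path share one large supply of bonuses. This allows $N\approx SAh^5H/\epsilon^2$.

Second, the correction must arrive abruptly. If the path remained in use while its successor was being corrected, it could follow with little lag. The MDP therefore has to stop the training and then schedule later visits. We use one of the agent's own counters for the first task, and well-separated transition probabilities for the second.

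Third, an overestimate of order $\epsilon/h$ causes a mistake only if the agent is misled about $h$ times in a row. A cycle can do this, but the error leaks around the cycle and releases the agent. We show that a cycle of length about $\log_2h$ makes the leak negligible.

Together these give about $h\cdot N/H\approx SAh^6/\epsilon^2$ mistakes. We develop the upper bound first, since the construction uses one of its lemmas.

### 3.3 Sufficient Condition for $\epsilon$-optimality

Define the Bellman error at step $t$ by
$$E_t=\big(\hat Q_t-r-\gamma P\hat V_t\big)(s_t,a_t).$$
For an optimistic algorithm, Bellman errors below $\epsilon/(2h)$ cost at most $\epsilon/2$ in discounted total. So it suffices to control their excess over this level. This reduction is due to Zhang, Zhou and Ji [7]. The version below needs no assumption on how often the policy changes.

**Lemma 1.** Consider any algorithm that is greedy with respect to tables $\hat Q_t$ whose entries lie in $[0,h]$ and never increase. With probability at least $1-\delta/2$, the following holds. If $\hat V_t\ge V^*$ for all $t$, then the number of mistakes is at most
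$$\frac{4h}\epsilon\left(\sum_{t\ge1}\Big(E_t-\frac\epsilon{2h}\Big)_++Sh+4h^3\ln\frac2\delta\right).$$

The proof is in Appendix A.

### 3.4 Key Lemmas

For Algorithm 1, define
$$\psi_t=(\hat Q_t-Q^*)(s_t,a_t),\qquad\Psi(\eta)=\sum_{t\ge1}(\psi_t-\eta)_+,\qquad G(x)=\sum_{k\ge1}(3b_k-x)_+.$$
For $0<x\le1$, only indices $k=O\big(h^2Hx^{-2}\ln\frac{SAH}{\delta x}\big)$ contribute to $G(x)$. Summing $3b_k$ over these indices gives
$$G(x)=O\Big(\frac{h^2H}x\ln\frac{SAH}{\delta x}\Big).\tag{2}$$

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which $\hat Q_t\ge r+\gamma P\hat V_t\ge Q^*$ for all $t$, and
$$\Psi(\eta)\le2hSA\big(2h+G(\eta/h)\big)\qquad\text{for all }\eta>0.$$

**Lemma 3.** On $\mathcal E$, for all $\eta>0$,
$$\sum_{t\ge1}(E_t-2\eta)_+\le SA\big(2h+G(\eta)\big)+\frac{\Psi(\eta)}H.$$

Both lemmas are proved in Appendix B. Lemma 2 is a clipped form of [1, Lemma 2]. The factor $1/H$ in Lemma 3 is what lowers the exponent from 7 to 6.

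At most $2\Psi(\eta/2)/\eta$ steps have $\psi_t>\eta$. On $\mathcal E$, we also have $\psi_t\ge(\hat V_t-V^*)(s_t)$ and $\psi_t\ge V^*(s_t)-Q^*(s_t,a_t)$. Since $\hat V_t$ never increases, Lemma 2 has the following consequence.

**Corollary 1.** For each $\eta>0$ there is an integer $K(\eta)$, depending only on $\eta,S,A,h,H,\delta$, with the following property. On $\mathcal E$, every state $s$ that has been visited $K(\eta)$ times satisfies $\hat V(s)\le V^*(s)+\eta$. Moreover, on $\mathcal E$, each strictly suboptimal action is played finitely often.

### 3.5 Proof for Theorem 2

Take $\eta=\epsilon/(4h)$ and $\Lambda=\ln\frac{SAHh}{\delta\epsilon}$. By (2) and Lemma 2, on $\mathcal E$,
$$G(\eta)=O(h^3H\Lambda/\epsilon),\qquad\Psi(\eta)/H=O(SAh^5\Lambda/\epsilon).$$
Lemma 3 then gives
$$\sum_t\Big(E_t-\frac\epsilon{2h}\Big)_+=O\big(SA(h^5+h^3H)\Lambda/\epsilon\big).$$
Now apply Lemma 1. Its other two terms are absorbed because $\epsilon\le h$. ∎

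### 3.6 A Hard Instance for UCB Q-learning

We work with costs. Put $c=1-r$, $q=h-Q$ and $\hat q=h-\hat Q$, and define $\hat v$, $v^*$, $q^*$ in the same way. The agent picks an action that minimizes $\hat q$, and $\hat v$ is nonnegative and never decreases. By (1), after $k\ge1$ plays,
$$q(s,a)=c(s,a)-\beta_k+\gamma\sum_{i=1}^k\alpha_k^i\hat v_{t_i}(s_{t_i+1}).\tag{3}$$
The entry $\hat q(s,a)$ is the maximum of 0 and all values of $q(s,a)$ so far. If $(s,a)$ has a deterministic successor $s'$, its targets $c-b_i+\gamma\hat v_{t_i}(s')$ increase with $i$. For such a pair, $q$ increases with $k\ge1$, and hence $\hat q=q_+$.

**Parameters.** The lengths and costs are
$$w=\lceil\log_2h\rceil+1,\quad J=\Big\lfloor\frac h{100w}\Big\rfloor,\quad L=Jw,\quad\ell=\lceil h\rceil,\quad\Delta=\frac{2\epsilon}J,\quad\kappa=\frac{10\Delta}h.$$
The hypotheses of Theorem 1 give $J\ge100$, $h/200\le L\le h/100$, $\gamma^L\ge0.99$ and $\Delta\le1$. The counts are
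$$k_0=\max\{k:\beta_k\ge\kappa\},\quad W=\Big\lfloor\frac{S-L-2}{\ell+1}\Big\rfloor,\quad N=\Big\lfloor\frac{WAk_0}2\Big\rfloor,\quad n=\Big\lfloor\frac N{4(H+1)}\Big\rfloor.$$
Using $b_{k_0+1}\le\beta_{k_0+1}<\kappa$ and $S\ge100hH$, we get
$$k_0\ge\frac{16h^2H\ln(SA/\delta)}{\kappa^2},\qquad W\ge\frac S{2h}\ge50H,\qquad n\ge\frac{WAk_0}{10H}\ge5Ak_0.\tag{4}$$
In particular, $n\ge h^2$ and $N-1>k_0$. Define $\theta,\eta>0$ by
$$\beta_{N-1}=\theta+\tfrac52\eta,\qquad\beta_N=\theta-\tfrac52\eta.$$
Then $\eta<\theta$ and $\theta+\eta<\kappa$. Finally, let
$$K=K(\eta),\qquad p=\min\Big\{\frac\eta{2h^2},\frac\delta{8K(L+1)}\Big\}.$$
This is not circular, since $K(\eta)$ does not depend on the rewards or transitions.

**The MDP.** There is an initial state $o$, a *path* $x_0,\dots,x_L$, and $W$ *corridors* of $\ell+1$ states each. Any remaining states are unreachable. The $J$ path states $x_i$ with $i\equiv1\pmod w$ are called *gates*.

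| State | Action | Cost | Next state |
|---|---|---|---|
| $o$ | one action, *train* | $2\theta$ | $x_L$ |
| $o$ | all others, *wait* | $\theta/h$ | $x_i$ with probability $p^{i+1}$ for $0\le i\le L$; otherwise $o$ |
| gate $x_i$ | one action, *forward* | $0$ | $x_{i-1}$ |
| gate $x_i$ | all others, *back* | $\Delta$ | $x_{i+w-1}$ |
| other $x_i$, $i\ge1$ | all | $0$ | $x_{i-1}$ |
| $x_0$ | all | $0$ | first state of a uniformly random corridor |
| first $\ell$ states of a corridor | all | $\kappa$ | next state of that corridor |
| last state of a corridor | all | $0$ | $o$ |

**Claim 1.** We have $|v^*(o)-\theta|\le\eta$, and $5\Delta\le v^*(x_i)=\gamma^iv^*(x_0)\le10\Delta$ for all $i$. The train and back actions are strictly suboptimal.

*Proof.* A wait action leaves $o$ with probability at most $2p$, so
$$|q^*(o,\text{wait})-\theta/h-\gamma v^*(o)|\le2ph\le\eta/h.$$
This gives $v^*(o)\le\theta+\eta<2\theta\le q^*(o,\text{train})$. Thus waiting is optimal, and the same inequality gives $v^*(o)\ge\theta-\eta$.

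Next, $d:=v^*(x_0)=\gamma\big[\kappa h(1-\gamma^\ell)+\gamma^{\ell+1}v^*(o)\big]$. Since $\kappa h=10\Delta$, $\gamma^\ell\le1/e$ and $v^*(o)\le\kappa$, we have $6\Delta\le d\le10\Delta$. The values $\gamma^id$ solve the Bellman equations on the path, because a back action at $x_i$ has value
$$\Delta+\gamma^{i+w}d\ge\gamma^id+\Delta-wd/h>\gamma^id.$$
The bounds on $v^*(x_i)$ follow from $\gamma^L\ge0.99$. ∎

### 3.7 Proof for Theorem 1

Draw in advance the successive corridor choices and the successive outcomes of wait actions. Label an outcome $i$ if it leads to $x_i$, and $-1$ if it stays at $o$. Let $\mathcal G$ be the event that:

1. every label occurs, and for each $-1\le i<L$, at least $K$ outcomes equal to $i$ precede the first outcome larger than $i$;
2. no corridor occurs more than $Ak_0$ times among the first $N$ choices.

Given that an outcome is at least $i$, it exceeds $i$ with probability at most $2p$. So the first condition fails with probability at most $2pK(L+1)\le\delta/4$. By a Chernoff bound and (4), the second fails with probability at most $We^{-Ak_0/6}\le\delta/4$. From now on we work on $\mathcal E\cap\mathcal G$, which has probability at least $1-\delta$.

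By Lemma 2 and Corollary 1,
$$\hat v\le v^*\text{ always},\qquad\hat v(s)\ge v^*(s)-\eta\text{ once $s$ has been visited $K$ times}.\tag{5}$$
Train and back actions are played finitely often, so wait actions are played infinitely often. Let $\sigma_i$ be the first time that the agent arrives at $x_i$ by a wait action. Then $\sigma_0<\sigma_1<\dots<\sigma_L<\infty$.

**Claim 2.** Train is played exactly $N$ times, all before $\sigma_0$. Until $\sigma_0$, we have $\hat v=0$ on the path and in the corridors.

*Proof.* A *run* is a play of train together with the trip back to $o$. Consider the period that ends at $\sigma_0$ or at the end of the $N$-th run, whichever comes first. We show by induction on time that $\hat v$ vanishes outside $o$ during this period.

Each path state has an action of cost 0. By (3) and the induction hypothesis, this action has $\hat q=0$. Each corridor state has been visited at most $Ak_0$ times, so one of its actions has been played at most $k_0$ times. Each such play had $c+\gamma\hat v(s')\le\kappa$; at the last state of a corridor this uses $\hat v(o)\le\theta+\eta<\kappa$. Since $\beta_k\ge\kappa$ for $k\le k_0$, that action also has $\hat q=0$. This completes the induction.

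It follows that $q(o,\text{train})=2\theta-\beta_k$ after $k$ plays of train in this period, for $1\le k\le N$. Suppose fewer than $N$ plays occur before $\sigma_0$. Then
$$\hat v_{\sigma_0}(o)\le2\theta-\beta_{N-1}=\theta-\tfrac52\eta.$$
But $o$ has been visited $K$ times by then, so (5) and Claim 1 give $\hat v_{\sigma_0}(o)\ge\theta-2\eta$. This is a contradiction.

After the $N$-th play, $\hat q(o,\text{train})=\theta+\frac52\eta>v^*(o)$. By (5), train is never greedy again. Hence no table entry outside $o$ changes between the end of the $N$-th run and $\sigma_0$. ∎

Now fix a gate $x_i$. Each run visits every path state and plays forward at $x_i$ exactly once. No state $x_j$ with $j\ge i$ is visited during $[\sigma_0,\sigma_i)$. By time $\sigma_i$, the state $x_{i-1}$ has been visited $K$ times, so
$$\gamma\hat v_t(x_{i-1})\ge v^*(x_i)-\eta\ge4\Delta\qquad\text{for all }t\ge\sigma_i.\tag{6}$$

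A *lap* is a back play at $x_i$ during $[\sigma_i,\sigma_{i+1})$, together with the next $w-1$ steps, which return the agent to $x_i$. In this period the states $x_{i+1},\dots,x_{i+w-1}$ are visited only in laps, once per lap.

**Claim 3.** Suppose $t\in[\sigma_i,\sigma_{i+1}]$ and at most $2n$ laps begin before $t$. Then $\hat v_t(x_i)\le\Delta+\kappa$. Consequently, there are more than $2n$ laps.

*Proof.* Fix $1\le j<w$. Let $N_a$ count the plays of $(x_{i+j},a)$ before $\sigma_0$, and let $n_a$ count its later plays before $t$. Then
$$\sum_aN_a\ge N,\qquad\sum_an_a\le2n\le\frac N{2(H+1)}.$$
So some action has $N_a\ge1$ and $n_a\le N_a/(2(H+1))$.

The first $N_a$ plays of this action observed $\hat v=0$. Each later play has weight at most $(H+1)/N_a$ in (3), so the later plays have total weight at most $1/2$. Therefore
$$\hat v_t(x_{i+j})\le\tfrac12\hat v_t(x_{i+j-1}).$$
Iterating, and using $\hat v_t(x_i)\le v^*(x_i)\le10\Delta$, we obtain
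$$\hat v_t(x_{i+w-1})\le2^{-(w-1)}\cdot10\Delta\le\kappa.$$
By (3), every back action at $x_i$ has $\hat q_t\le\Delta+\kappa$. This proves the first assertion.

By time $\sigma_{i+1}$, the gate has been visited $K$ times. Hence $\hat v_{\sigma_{i+1}}(x_i)\ge5\Delta-\eta>\Delta+\kappa$, which proves the second assertion. ∎

It remains to show that these laps are rarely interrupted.

**Claim 4.** Between the starts of laps $n+1$ and $2n$, forward is played at $x_i$ at most $100n/h$ times.

*Proof.* Since $n\ge5Ak_0$, some back action has been selected at least $k_0+2$ times by the end of lap $n$. Just before its $(k_0+2)$-th play it was greedy. By (3), from that moment on,
$$\hat v(x_i)\ge\Delta-\beta_{k_0+1}>\Delta-\kappa>0.$$
Combining this with Claim 3, just before each forward play in the stated window we have
$$q(x_i,\text{forward})=\hat v(x_i)\in(\Delta-\kappa,\Delta+\kappa].\tag{7}$$

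The index $k$ of such a play exceeds $N$, so $b_k\le\beta_k<\kappa$. Also $k\le2N$. Indeed, after $2N$ plays, the first $N$ have total weight
$$\prod_{j=N+1}^{2N}(1-\alpha_j)\le\prod_{j=N+1}^{2N}\frac{j-1}j=\frac12.$$
Then (3) and (6) give $q\ge2\Delta-\kappa>\Delta+\kappa$. Since $q$ only increases, this rules out (7) at every later play.

By (6) and (7), each forward play in the window raises $q$ by
$$\alpha_k\big(\gamma\hat v(x_{i-1})-b_k-q\big)\ge\alpha_{2N}(3\Delta-2\kappa)\ge2\Delta\alpha_{2N}.$$
The interval in (7) has length $2\kappa$, and $1/\alpha_{2N}\le1+8(n+1)\le9n$. So the number of such plays is at most
$$1+\frac\kappa{\Delta\alpha_{2N}}\le1+\frac{90n}h\le\frac{100n}h.\qquad∎$$

We can now count mistakes. For $n<j\le2n-J$, call lap $j$ *clean* if forward is not played at $x_i$ between the starts of laps $j$ and $j+J$. One forward play spoils at most $J$ laps. So the number of clean laps is at least
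$$n-J-\frac{100nJ}h\ge n-J-\frac nw\ge\frac n2.$$

Let $t$ be any step of a clean lap. During the following $L$ steps, the agent pays $\Delta$ at least $J$ times. Every transition up to the last of these payments is deterministic, and so is the algorithm. These payments therefore occur with probability one given the history at time $t$. As all costs are nonnegative,
$$V^*(s_t)-V^{\pi_t}(s_t)\ge\gamma^LJ\Delta-10\Delta\ge0.89J\Delta>\epsilon.$$

Each lap has $w$ steps, and the $J$ gates have disjoint periods $[\sigma_i,\sigma_{i+1})$. Hence there are at least $Jwn/2\ge hn/400$ mistakes. By (4) and $\kappa=20\epsilon/(Jh)$,
$$n\ge\frac{4SAh\ln(SA/\delta)}{5\kappa^2}=\frac{SAh^3J^2\ln(SA/\delta)}{500\,\epsilon^2}.$$
Since $J=\Omega(h/\ln h)$, Theorem 1 follows. ∎

## 4 Discussion

### 4.1 Comparison with previous results

**Lower bounds.** Theorem 1 exceeds the minimax lower bound of [5] by about $h^3$. It holds for arbitrarily small $\epsilon$, so the loss is not a burn-in effect. The $h^4$ bound of [8] concerns Q-learning with a simulator and no bonus, and it comes from maximizing over noisy estimates. Lower bounds specific to optimistic algorithms appear in [12, 13], for gap-dependent episodic regret. Our use of very rare transitions follows the observation in [1, Section 3.2] that the mistake count is sensitive to regions entered arbitrarily late.

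**Model-free algorithms.** The closest work is that of Zhang, Zhou and Ji [7]. Their stage-based algorithms achieve $\tilde O(SAh^{5.5}/\epsilon^2)$ for all $\epsilon$, and $\tilde O(SAh^3/\epsilon^2)$ for sufficiently small $\epsilon$. Their analysis splits the Bellman error into a bonus term and a lag term. With a single type of stage, their bound on the lag term would give the exponent 6, and they add shorter stages to reduce it. Theorem 2 applies their viewpoint, and the clipping idea of [12], to the unmodified algorithm of [1]. Theorem 1 shows that for this algorithm the lag does cause that many mistakes.

The guarantees of [7] evaluate the current greedy policy as a stationary policy. Our lower bound also holds under that convention, with one more factor of $\ln h$ in the denominator. At the first step of each lap, the stationary greedy policy circles forever, at a cost of at least $\Delta h/w>10\Delta+\epsilon$. So the algorithms of [7] are provably better than Algorithm 1 in the worst case.

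Dong et al. also compare their algorithm with Delayed Q-learning, which we recall in Appendix C. That algorithm has a batch size $m$ and an update margin $\zeta$. The next theorem determines its worst case up to a constant factor.

**Theorem 3.** Run Delayed Q-learning with
$$0<\zeta\le\frac\epsilon{6h},\qquad m\ge\frac{h^2}{2\zeta^2}\ln\frac{3SA(1+SAh/\zeta)}\delta.$$

1. On every MDP, with probability at least $1-2\delta$, it makes $O(SAmh^2/\epsilon)$ mistakes.
2. If $h\ge10$, $S\ge3$ and $\epsilon\le h/1000$, there is an MDP on which, for every tie-breaking rule, with probability at least $1-\delta$, it makes $\Omega(SAmh^2/\epsilon)$ mistakes.

The tuning of [3] has $\zeta=\epsilon/(9h)$ and $m=\tilde\Theta(h^4/\epsilon^2)$, which gives $\tilde\Theta(SAh^6/\epsilon^3)$. This improves the guarantee of [3] by a factor of $h^2/\epsilon$. It also shows that the exponent 3 in [1, Theorem 2] cannot be raised.

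The earlier upper bounds suggested that UCB Q-learning gains a factor of $h/\epsilon^2$ over Delayed Q-learning. In the range of Theorem 1, the true factor is $\tilde\Theta(1/\epsilon)$. Since values range over $[0,h]$, this ratio can favor either algorithm. At $\epsilon=\sqrt h$, for example, the worst case is about $SAh^{4.5}$ for Delayed Q-learning and $SAh^5$ for UCB Q-learning.

**Model-based algorithms.** MoRmax has the guarantee $\tilde O(SAh^6/\epsilon^2)$ [6], and [1] notes that its own bound is larger by a factor of $h$. Theorem 2 removes this difference.

### 4.2 Extension to other settings

Theorem 1 holds for every $H\ge2h$, and its conclusion does not depend on $H$. A larger $H$ shortens the lag, but it also enlarges the bonus and so lengthens the training. The two effects cancel. Retuning $H$ in this range therefore cannot give a bound that is linear in $S$ and has an exponent below 6.

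The construction needs $S\ge100hH$, and its smallest transition probability is exponentially small in $h$. We do not determine the exponent for fixed $S$ and $A$, or for MDPs in which all nonzero transition probabilities are at least inverse polynomial.

## 5 Conclusion

The horizon exponent in the guarantee of [1] can be lowered from 7 to 6, and no further. The last factor of the horizon comes from state-action pairs that have been played so often that they respond too slowly to a correction. Delayed Q-learning has the same horizon exponent, and its dependence on the accuracy is $\epsilon^{-3}$ up to logarithms.

## Appendix A. Proof of Lemma 1

Let $D_t=(\hat V_t-\hat V_{t+1})(s_{t+1})\ge0$. The value of each state falls by at most $h$ in total, so $\sum_tD_t\le Sh$. Define
$$X_t=\Big(E_t-\frac\epsilon{2h}\Big)_++D_t\in[0,2h],\qquad Y_t=\mathbb E_t\sum_{j\ge0}\gamma^jX_{t+j}\in[0,2h^2].$$
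Since $a_t$ is greedy,
$$\hat V_t(s_t)=r(s_t,a_t)+E_t+\gamma\,\mathbb E_t\big[D_t+\hat V_{t+1}(s_{t+1})\big].$$
Iterating this identity gives $\hat V_t(s_t)-V^{\pi_t}(s_t)\le\epsilon/2+Y_t$. So if $\hat V_t\ge V^*$, a mistake at step $t$ forces $Y_t>\epsilon/2$.

Put $Z_t=X_t+\gamma Y_{t+1}\in[0,2h^2]$, so that $\mathbb E_tZ_t=Y_t$. Let $\lambda=1/(2h^3)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb E_te^{-\lambda Z_t}\le\exp\Big(-\lambda\big(1-\tfrac1{2h}\big)Y_t\Big).$$
Thus $\exp\big(\lambda\sum_{t\le T}[(1-\frac1{2h})Y_t-Z_t]\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
$$\Big(1-\frac1{2h}\Big)\sum_{t\le T}Y_t\le\sum_{t\le T}Z_t+2h^3\ln\frac2\delta\le\sum_{t\le T}X_t+\gamma\sum_{t\le T}Y_t+2h^2+2h^3\ln\frac2\delta.$$
Since $\gamma=1-1/h$, it follows that
$$\sum_tY_t\le2h\Big(\sum_tX_t+4h^3\ln\frac2\delta\Big).$$
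Dividing by $\epsilon/2$ proves the lemma. ∎

## Appendix B. Proofs of Lemmas 2 and 3

Let $\mathcal E$ be the event that, for every $k\ge1$ and every pair $(s,a)$ played at least $k$ times,
$$\Big|\sum_{i=1}^k\alpha_k^i\big(f_i(s_{t_i+1})-Pf_i(s,a)\big)\Big|\le b_k\tag{8}$$
holds both for $f_i=\hat V_{t_i}$ and for $f_i=V^*$.

Setting the $i$-th term to zero when $t_i=\infty$ gives martingale differences bounded by $\alpha_k^ih$. By Azuma's inequality and Fact 1, each instance of (8) fails with probability at most $2e^{-8\iota(k)}$. Hence
$$\Pr(\mathcal E^c)\le4SA\sum_{k\ge1}e^{-8\iota(k)}\le\delta/4.$$
We work on $\mathcal E$ for the rest of this appendix.

**Proof of Lemma 2.** The initial entry $h$ is at least $r+\gamma P\hat V_t$. By (1), (8) and the monotonicity of $\hat V$, every other value taken by $Q(s,a)$ before step $t$ is at least
$$r(s,a)+\gamma\sum_i\alpha_k^iP\hat V_{t_i}(s,a)\ge(r+\gamma P\hat V_t)(s,a).$$
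So $\hat Q_t\ge r+\gamma P\hat V_t$. Thus $\hat V_t$ dominates its own Bellman backup. Iterating the backup gives $\hat V_t\ge V^*$, and hence $r+\gamma P\hat V_t\ge Q^*$.

Now let $t=t_{k+1}$ for some pair, with $k\ge1$. By (1), and (8) applied to $V^*$,
$$\psi_t\le3b_k+\gamma\sum_{i=1}^k\alpha_k^i(\hat V_{t_i}-V^*)(s_{t_i+1})\le3b_k+\gamma\sum_{i=1}^k\alpha_k^i(D_{t_i}+\psi_{t_i+1}),$$
where $D_t$ is as in Appendix A. Since $\eta=\eta/h+\gamma\eta$,
$$(\psi_t-\eta)_+\le(3b_k-\eta/h)_++\gamma\sum_{i=1}^k\alpha_k^i\big[D_{t_i}+(\psi_{t_i+1}-\eta)_+\big].$$

Let $\Psi_T=\sum_{t\le T}(\psi_t-\eta)_+$, and sum the last inequality over $t\le T$. First plays contribute at most $SAh$. By Fact 1, each earlier step receives total weight at most $1+1/H$. Therefore
$$\Psi_T\le SAh+SA\,G(\eta/h)+\gamma(1+1/H)(Sh+\Psi_T).$$
Since $H\ge2h$, we have $\gamma(1+1/H)\le1-\frac1{2h}$. Rearranging and letting $T\to\infty$ completes the proof. ∎

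**Proof of Lemma 3.** Fix $(s,a)$, and put
$$y_i=\gamma P(\hat V_{t_i}-V^*)(s,a),\qquad z_i=(y_i-\eta)_+.$$
Both sequences are nonincreasing and lie in $[0,h]$. By Lemma 2, $E_{t_i}\ge0$, so $y_i\le y_i+E_{t_i}=\psi_{t_i}$.

By (1), and (8) applied to $\hat V_{t_i}$, for $k\ge1$,
$$E_{t_{k+1}}\le3b_k+\sum_{i=1}^k\alpha_k^i(y_i-y_{k+1}).$$
We have $y_i-y_{k+1}\le\eta+z_i-z_{k+1}$ and $z_i\ge z_{k+1}$. Hence
$$(E_{t_{k+1}}-2\eta)_+\le(3b_k-\eta)_++\sum_{i=1}^k\alpha_k^iz_i-z_{k+1}.$$

Suppose the pair is played at least $M$ times, and sum over $1\le k<M$. By Fact 1, the result is at most
$$G(\eta)+\Big(1+\frac1H\Big)\sum_{i=1}^{M-1}z_i-\sum_{i=2}^Mz_i\le G(\eta)+h+\frac1H\sum_i(\psi_{t_i}-\eta)_+.$$
The first play adds at most $h$. The bound does not depend on $M$, so summing over all pairs proves the lemma. ∎

## Appendix C. The Sample Complexity of Delayed Q-learning

Delayed Q-learning [3] is greedy with respect to a table $\hat Q$ initialized to $h$. Each pair is either *active* or *dormant*, and all pairs start active. An active pair collects the targets $r(s_t,a_t)+\gamma\hat V_t(s_{t+1})$ of its plays in a batch. The batch closes when it holds $m$ targets. Let $\mu$ be their mean.

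- If $\hat Q(s,a)\ge\mu+2\zeta$, the entry is replaced by $\mu+\zeta$. We call this a *change*.
- Otherwise the entry is kept. In this case the pair becomes dormant if no change has occurred anywhere in the table strictly after its previous batch closed (or since the start, for its first batch).

A dormant pair that is played after a later change becomes active, and it collects targets from its next play on.

### C.1 Upper bound

We first count batches, following [3]. Each change lowers an entry by at least $\zeta$, so there are at most $SAh/\zeta$ changes.

Let $\tau_j$ be the closing time of the $j$-th batch of a given pair, with $\tau_0=0$ and $\tau_j=\infty$ if it never closes. Batch $j+1$ can begin only if a change occurs in $(\tau_{j-1},\tau_{j+1})$. Each change lies in at most two such intervals. So each pair has at most $1+2SAh/\zeta$ batches.

By the Azuma–Hoeffding inequality, a given batch closes with $\mu$ more than $\zeta$ away from the batch average of $(r+\gamma P\hat V_t)(s,a)$ with probability at most $2e^{-2m\zeta^2/h^2}$. By a union bound, with probability at least $1-4\delta/3$ this happens for no batch. On this event, $\hat Q_t\ge r+\gamma P\hat V_t$ for all $t$, by the update rule and the monotonicity of $\hat V$. Hence $\hat V_t\ge V^*$.

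Fix a play $t=t_k$ of $(s,a)$ with $t_{k+2m}<\infty$. Let $\tau<t$ be the time of the last change before $t$, or 0 if there is none. We claim that the first $2m$ plays of $(s,a)$ after $\tau$ contain a complete batch. There are three cases.

- If $\tau=0$, or the change was at $(s,a)$, a new batch starts at the next play.
- If the pair was dormant at time $\tau$, one play reactivates it and the next $m$ plays form a batch.
- Otherwise its current batch closes within $m$ plays. The change at $\tau$ keeps the pair active, so the next $m$ plays form a batch.

Throughout this batch, $\hat V\le\hat V_{\tau+1}=\hat V_t$. So its mean satisfies $\mu\le(r+\gamma P\hat V_t)(s,a)+\zeta$. Whether or not the batch causes a change, $\hat Q(s,a)\le\mu+2\zeta$ after it closes. Therefore
$$(E_{t_k}-3\zeta)_+\le\hat Q_{t_k}(s,a)-\hat Q_{t_{k+2m}}(s,a).$$

Summed over $k$, the right side telescopes to at most $2mh$. At most $2m$ plays have $t_{k+2m}=\infty$, and each contributes at most $h$. Since $3\zeta\le\epsilon/(2h)$, we obtain
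$$\sum_t\Big(E_t-\frac\epsilon{2h}\Big)_+\le4SAmh.$$
Lemma 1 now gives part 1 of Theorem 3. Its remaining terms are absorbed because $m\ge18h^2\ln(3SA/\delta)$. ∎

### C.2 A hard instance

This construction extends the three-state example of [1]. The states are the initial state $o$, states $u_1,\dots,u_{S-2}$, and a pit $z$. Let $p=48\epsilon/h^2$ and $\ell=\lceil h\rceil$, so that $p\ell\le0.06$. As before, a cost is one minus the reward.

- At $o$, one *safe* action costs $\epsilon/h$ and stays at $o$.
- The other actions at $o$ are *risky* and cost 0. With probability $p$ the agent *falls* to a uniformly random $u_j$. Otherwise it stays at $o$.
- At $u_j$, every action costs 0 and leads to $z$.
- At $z$, every action costs 1. The agent stays with probability $\gamma$ and otherwise returns to $o$.

Always playing safe shows that $v^*(o)\le\epsilon$. From $z$, every policy has expected discounted cost at least $1/(1-\gamma^2)\ge h/2$.

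Let $T=\lfloor(S-2)Am/(2p)\rfloor$, and draw the outcomes of the first $T$ risky plays in advance. By a Chernoff bound, with probability at least $1-Se^{-Am/6}\ge1-\delta$, each $u_j$ occurs fewer than $Am$ times among them. We work on this event.

Until the $T$-th risky play, each $u_j$ has an action with no closed batch, so $\hat V(u_j)=h$. By induction, every risky target equals $h$, and every risky entry stays at $h$. If the first safe batch closes in this period, its mean is $h-\epsilon/h\le h-2\zeta$, so the safe entry drops below $h$. Thus safe is played at most $m$ times in this period, and the $T$ risky plays almost surely take place.

Call one of these risky plays *clean* if it begins a stretch of $\ell$ consecutive steps, each of which is a risky play that stays at $o$. Each fall and each safe play spoils at most $\ell$ plays, as does the end of the period. So the number of clean plays is at least
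$$T-\ell\big((S-2)Am+m+1\big)\ge T-4p\ell(T+1)\ge T/2.$$

Let $t$ be the time of a clean play. The algorithm is deterministic, so given the history at $t$, it plays risky actions for $\ell$ steps unless it falls first. It therefore falls with probability at least $1-(1-p)^\ell\ge ph/2$, and then reaches $z$ by time $t+\ell+1$. Since $\gamma^{\ell+1}\ge1/4$, its expected discounted cost is at least
$$\frac{ph}2\cdot\frac14\cdot\frac h2=3\epsilon>v^*(o)+\epsilon.$$
Every clean play is thus a mistake. There are at least $T/2=\Omega(SAmh^2/\epsilon)$ of them, which proves part 2 of Theorem 3. ∎
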